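# Endless Loss Stabilization Switches ReLU Features Off

Claude

*Autonomous unpublished manuscript*

## Abstract

While large step sizes hold the training loss on a plateau, the features of a ReLU network keep getting sparser. We ask where this process ends. We work with the stochastic differential equation (SDE) that Andriushchenko et al. (2023) proposed for this phase, at any fixed noise level and from any initialization.

(i) Under the noise part of the SDE, the Jacobian of a ReLU network with at least two hidden layers is almost surely square-integrable in time, on every dataset. This proves a precise form of their sparse feature learning conjecture. With one hidden layer, no bias and Gaussian inputs, the conjecture has a sharp threshold at $n=2d$.

(ii) The gradient does not stop the collapse. For one hidden layer and inputs in a half-space, a training point can be remembered forever only if it makes no acute angle with another one. If there is no such point, the Jacobian tends to zero. For the square loss, this holds unless the weights diverge.

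(iii) On orthonormal inputs, every neuron ends up active on at most one training point.

The mechanism behind the collapse is a stochastic form of the perceptron convergence theorem.

## 1 Introduction

Neural networks are often trained with a step size so large that the loss stalls well above zero. Andriushchenko, Varre, Pillaud-Vivien and Flammarion (2023) call this phase *loss stabilization*. They observe that it changes the network considerably: the longer it lasts, the fewer units are active on a given input and the lower the rank of the Jacobian.

To explain this, they model the phase by gradient flow with constant label noise and describe a contest between its two terms. They conjecture, by analogy with geometric Brownian motion, that the noise shrinks the columns of the Jacobian. They expect the gradient to protect the columns that are needed for the fit. This picture suggests that the network settles in a sparse equilibrium, and it raises a question:

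> *If loss stabilization never stops, which activations are left?*

We show that there is usually no such equilibrium. What can be left is decided by the angles between the training inputs.

### 1.1 Our Contributions

**The noise switches off networks of any depth.** Under the noise alone, the weights converge and every column of the Jacobian is square-integrable in time (Theorem 2.2). The only possible exception is a single hidden layer without bias, on inputs that lie in no half-space. This exception occurs: on more than $2d$ Gaussian inputs the Jacobian grows exponentially (Proposition 2.3).

**An exact criterion for being remembered.** Call an input *isolated* if its inner products with all the others are nonpositive. Under the full dynamics of a one-hidden-layer network, the activations on all other inputs are transient, however small the noise (Theorem 3.1). An isolated input can be remembered forever (Proposition 3.2).

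**One training point per neuron.** On orthonormal inputs, every neuron whose output weight starts smaller than its activations ends up active on exactly one input (Theorem 3.3). Minimization of sharpness does not predict this outcome.

### 1.2 Related Work

Blanc et al. (2020), Damian et al. (2021) and Li et al. (2022) show that small label noise reduces the Jacobian norm near a smooth manifold of interpolators. These analyses do not reach infinite time at a fixed noise level.

At a fixed noise level, global results mostly concern linear predictors. HaoChen et al. (2021) and Pillaud-Vivien et al. (2022) prove sparse recovery for diagonal networks, and Varre et al. (2024) prove rank deficiency for two-layer linear networks. For nonlinear networks, Chen et al. (2023) give local conditions, under smoothness assumptions, for attraction to vanishing or duplicated neurons. Liang et al. (2026) study a stationary measure for ReLU networks and show that the neurons align along finitely many directions.

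The closest work is that of Cornacchia et al. (2021). They observe that label noise makes ReLU activations sparse. In the extreme case of purely random labels, they prove in particular settings that the weights vanish or the neurons stop firing. Our first theorem covers every depth, width and initialization. Our other theorems keep the true labels and let the noise be arbitrarily weak.

We borrow several classical ideas. Lemma 2.1 adapts the perceptron proof of Novikoff (1962). Lemma B.1 is a continuous-time relative of the boundedness theorems of Block and Levin (1970) and Meshulam (1996). The value $2d$ is the perceptron capacity (Wendel, 1962; Cover, 1965). Steering a diffusion by a change of measure is the idea behind the support theorem of Stroock and Varadhan (1972), whose smoothness assumptions fail here. Identity (5) is an instance of the law of balance of Ziyin et al. (2023).

## 2 The Noise Part of the Effective Dynamics: Collapse at Any Depth

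### 2.1 Background: The SDE Model for ReLU Networks

We are given inputs $x_1,\dots,x_n\in\mathbb R^d$ and real labels $y_i$. The predictor $h_\theta$ is a fully connected ReLU network with $L\ge1$ hidden layers and a linear output without bias. All layers are trained. A hidden layer may have biases, which we absorb by appending a coordinate $1$ to its input.

The Jacobian $\phi_\theta$ has rows $\nabla_\theta h_\theta(x_i)^\top$, computed with ReLU derivative $\mathbf 1_{z>0}$. The training loss is $\mathcal L(\theta)=\frac1n\sum_i\ell(h_\theta(x_i),y_i)$. Here $\ell$ is either the square loss $\frac12(h-y)^2$ or a *Lipschitz loss*, meaning that $\ell'=\partial_h\ell$ is continuous and bounded, as for the logistic and Huber losses.

For step size $\eta$ and plateau level $\delta$, put $\tau=\eta\delta>0$. The model of Andriushchenko et al. (2023) is

$$
\mathrm d\theta_t=-\nabla\mathcal L(\theta_t)\,\mathrm dt+\sqrt\tau\,\phi_{\theta_t}^\top\mathrm dB_t=\phi_{\theta_t}^\top\mathrm dM_t,
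\qquad
\mathrm dM^i_t=-\tfrac1n\ell'(h_{\theta_t}(x_i),y_i)\,\mathrm dt+\sqrt\tau\,\mathrm dB^i_t, \tag{1}
$$

where $B$ is a Brownian motion in $\mathbb R^n$. Its *noise part* is

$$
\mathrm d\theta_t=\sqrt\tau\,\phi_{\theta_t}^\top\mathrm dB_t. \tag{2}
$$

Our results hold for every weak solution (see Appendix A). We say that the inputs *lie in a half-space* if some unit vector $u$ has $\langle u,x_i\rangle>0$ for all $i$. This is automatic when the first layer has biases or the inputs are linearly independent.

### 2.2 A Warm-up: Every ReLU Unit Is a Perceptron

The incoming weight vector $w$ of a ReLU unit moves along one of its inputs $g$ only when $\langle w,g\rangle>0$. A perceptron learning to classify all inputs as negative obeys the same rule. The perceptron always steps along $-g$ and stops after finitely many updates. Our unit steps along $\pm g$ at random, with an amplitude set by the rest of the network. It also comes to a stop.

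**Lemma 2.1 (Stochastic perceptron).** *Let $u$ be a unit vector and $\gamma>0$. Let $\mathrm dw_t=\sum_i v_{i,t}\,\mathrm dB^i_t$ up to a lifetime $\zeta\le\infty$, where the progressively measurable vectors $v_{i,t}$ satisfy*

$$
\langle u,v_{i,t}\rangle\ge\gamma|v_{i,t}|,\qquad \langle w_t,v_{i,t}\rangle\ge0 .
$$

*Put $Q_t=\int_0^t\sum_i|v_{i,s}|^2\mathrm ds$. There are $C,\kappa>0$, depending only on $\gamma$, such that for all $\lambda>0$,*

$$
\mathbb P\Big(\sup_{t<\zeta}\,(|w_t|^2+Q_t)\ge\lambda\Big)\le C\big(|w_0|^2/\lambda\big)^\kappa .
$$

The lemma allows the inputs of the unit to change over time, provided they keep a margin. Beyond the first layer they always do, because ReLU features are nonnegative.

### 2.3 The Conjecture for Deep Networks

**Theorem 2.2.** *Let $\theta_t$ solve (2). Assume that $L\ge2$, or that $L=1$ and the inputs lie in a half-space. Then almost surely the solution does not explode,*

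$$
\int_0^\infty\|\phi_{\theta_t}\|_F^2\,\mathrm dt<\infty,
$$

*and $\theta_t$ converges to a network whose last hidden layer vanishes on all training inputs.*

The next result shows that neither the hypothesis for $L=1$ nor the flat half of the ReLU can be dropped.

**Proposition 2.3.** *Consider (2) with one hidden layer and no bias. Say that the Jacobian* inflates *if, for every neuron whose incoming weights are initially nonzero, the column of its output weight almost surely grows at least exponentially in norm.*

1. *Let the inputs be independent standard Gaussian vectors, with $d\to\infty$ and $n/d\to\alpha\in(0,\infty)$. With probability tending to one over the inputs, the conclusion of Theorem 2.2 holds if $\alpha<2$, and the Jacobian inflates if $\alpha>2$.*
2. *Replace the ReLU by a leaky ReLU of slope $\beta\in(0,1]$. If the inputs form an orthonormal basis and $n\ge3/\beta^2$, the Jacobian inflates.*

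The noise is multiplicative in all these cases. Its multiplicative form therefore cannot by itself explain the shrinkage.

## 3 The Full Dynamics: What the Gradient Can Save

We now restore the gradient and take one hidden layer, $h_\theta(x)=\sum_{j=1}^m a_j\langle w_j,x\rangle_+$. Write $\theta_j=(w_j,a_j)$ and $z_{ji}=\langle w_j,x_i\rangle$. Equation (1) becomes

$$
\mathrm dw_j=a_j\sum_i\mathbf 1_{z_{ji}>0}\,x_i\,\mathrm dM^i,\qquad \mathrm da_j=\sum_i(z_{ji})_+\,\mathrm dM^i. \tag{3}
$$

Neuron $j$ is *active* on $x_i$ if $z_{ji}>0$, and *dead* if it is active on no input. The input $x_i$ is *isolated* if $\langle x_i,x_k\rangle\le0$ for all $k\ne i$.

### 3.1 Only Isolated Inputs Are Remembered

**Theorem 3.1.** *Assume that the inputs lie in a half-space and that no two are parallel. Let the width, the labels, the initialization and $\tau>0$ be arbitrary.*

1. *Let $x_i$ be non-isolated. For every neuron $j$ and all $\varepsilon,R>0$, the set of times*
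$$\{t:\ z_{ji}(t)\ge\varepsilon,\ \|\theta_t\|\le R\}$$
*is almost surely bounded. Its expected length is at most $e^{C(1+1/\tau)}$, where $C$ depends only on the data, the loss, $\varepsilon$ and $R$.*
2. *Suppose that no input is isolated. For a Lipschitz loss, almost surely*
$$\theta_t\text{ converges},\qquad \phi_{\theta_t}\to0,\qquad h_{\theta_t}(x_i)\to0\ \text{ for all } i.$$
*For the square loss, almost surely either the same conclusion holds or $\|\theta_t\|\to\infty$.*

A stationary process cannot tend to infinity. So in the second case, for either loss, every stationary solution of (1) has zero Jacobian.

This case is the usual one. It includes any two or more pairwise nonparallel inputs with positive entries. With high probability it also includes Gaussian inputs with $n/d\to\alpha<2$, since a given Gaussian input is isolated with probability $2^{1-n}$.

The criterion is exact.

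**Proposition 3.2.** *Take the square loss. If $x_i\neq0$ is isolated and $|y_i|>n\tau|x_i|/2$, then (1) has a stationary solution in which $\operatorname{sign}(y_i)\,h_\theta(x_i)$ has a Gamma law with mean $|y_i|-n\tau|x_i|/2$.*

### 3.2 Orthonormal Inputs: One Training Point per Neuron

Orthonormal inputs are all isolated. Here sparsification stops at the sparsest nonzero pattern.

**Theorem 3.3.** *Let the inputs be orthonormal. Take either loss, and any width, labels, initialization and $\tau>0$. Almost surely, after a finite time the activation pattern is constant and every neuron is active on at most one input. Every neuron with $a_j^2<\sum_i(z_{ji})_+^2$ at initialization ends up active on exactly one.*

No assumption of non-divergence is needed here.

To compare with sharpness, take the square loss, $n\ge2$ and all labels equal to $1$. Every interpolator satisfies

$$
|\nabla_\theta h_\theta(x_i)|^2=\sum_{j:\,z_{ji}>0}(a_j^2+z_{ji}^2)\ge2 .
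$$

The single neuron $a=1$, $w=\sum_ix_i$ attains equality for every $i$. It is a flattest interpolator, and it is active on the whole training set. Started there, the SDE still removes all of its activations but one.

## 4 Conclusions and Insights on Long Plateaus

**Zero activations.** In their one-dimensional experiment, Andriushchenko et al. (2023) trace the drop in rank to inactive units rather than to small weights. Lemma 2.1 gives a mechanism of this kind. A unit feels the noise only while it fires, so it wanders until it stops firing.

**Sparse features are a transient.** The same authors report that too strong a schedule leaves the network unable to fit the data. In the setting of Theorem 3.1(2), every noise level overregularizes in the end, unless the run diverges. A longer plateau can therefore help only up to a point.

**What is not proved.** Our results concern the SDE with constant $\tau$, not discrete SGD. The collapse can be slow: the bound in Theorem 3.1 is exponential in $1/\tau$, and our exponent $\kappa$ is exponentially small in $1/\gamma^2$. We treat the full dynamics only for one hidden layer. For the square loss in Theorem 3.1(2), we have not excluded $\|\theta_t\|\to\infty$.

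# Appendix

Section A discusses solutions of the SDE. Sections B and C prove the results on the noise part. Sections D and E treat the full dynamics, on general and on orthonormal inputs.

## A Solutions of the SDE

The coefficients of (1) are discontinuous and degenerate, so we use neither uniqueness nor the Markov property. We do use two standard facts on continuous local martingales (Revuz and Yor, 1999, Chapters IV–V). Almost surely:

- being bounded, converging and having finite quadratic variation are equivalent;
- the martingale is constant on every interval on which its quadratic variation is constant.

For $L=1$ there is no explosion. Indeed $\|\phi_\theta\|_F\le C\|\theta\|$, with $C$ independent of the width. The drift of $\|\theta\|^2$ is $-\frac4n\sum_i\ell'(h_\theta(x_i),y_i)h_\theta(x_i)+\tau\|\phi_\theta\|_F^2$, which is at most $C'(1+\|\theta\|^2)$ for either loss.

**Remark on existence (not used in the proofs).** For a pattern $\pi$ of gates in $\{0,1\}$, let $\phi^\pi_\theta$ be the Jacobian computed with these gates. It is continuous in $\theta$. The Euler scheme for (1) is a controlled process with control $\pi$. The standard compactness argument for relaxed controls (El Karoui et al., 1987) gives limit points that solve, up to explosion,

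$$
\mathrm d\theta=\sum_\pi(\phi_\theta^\pi)^\top\Big(-\tfrac1n\lambda^\pi\ell'\,\mathrm dt+\sqrt{\tau\lambda^\pi}\,\mathrm dB^\pi\Big).
$$

Here $\lambda_t$ is a probability vector on the patterns that agree with the signs of all nonzero preactivations.

For $L=1$, the occupation times formula gives $\mathbf 1_{z_{ji}=0}\,\mathrm d\langle z_{ji}\rangle=0$. Hence $a_j^2\sum_\pi\lambda^\pi\pi_{ji}=0$ at almost every time with $z_{ji}=0$, and the limit is a weak solution of (1). For $L\ge2$, the proof of Theorem 2.2 applies to the driftless limits as well, with the pair $(i,\pi)$ in place of $i$.

## B Collapse under the Noise Part

### Proof of Theorem 2.2

We work up to the lifetime $\zeta$ of the solution and show that every weight has finite quadratic variation.

**Units whose inputs have a margin.** Take a hidden unit with incoming weights $w$. Let $g_i$ be its input on sample $i$, and let $b_i$ be the derivative of $h_\theta(x_i)$ with respect to its preactivation. Then

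$$
\mathrm dw=\sqrt\tau\sum_ib_i\,g_i\,\mathrm dB^i,\qquad b_i=0\ \text{ if }\ \langle w,g_i\rangle<0 .
$$

Absorb the sign of $b_i$ into $B^i$ and put $v_i=\sqrt\tau|b_i|g_i$. Beyond the first layer, $g_i\in\mathbb R_+^k$ for some $k$. Lemma 2.1 then applies with $u=\mathbf 1/\sqrt k$ and $\gamma=1/\sqrt k$. It also applies in the first layer if the inputs lie in a half-space. All these units have bounded weights with finite quadratic variation.

**The first layer when $L\ge2$.** Take a first-layer unit, with preactivations $z_i=\langle w,x_i\rangle$ and outgoing weights $o_k$. Then $b_i=\mathbf 1_{z_i>0}\sum_ko_kb_{ki}$, where $b_{ki}$ is the derivative at unit $k$ of the second layer. By the previous step, each $o_k$ is bounded and its quadratic variation $\tau\int\sum_ib_{ki}^2(z_i)_+^2\,\mathrm dt$ is finite. Hence $\int\sum_ib_i^2\,\mathbf 1_{z_i>1}\,\mathrm dt<\infty$.

It follows that the local martingale

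$$
\xi=\sqrt\tau\int\sum_ib_i\mathbf 1_{z_i>1}\,x_i\,\mathrm dB^i
$$

is bounded. The remainder $w-\xi$ moves along $x_i$ only when $0\le z_i\le1$, hence only when $|\langle w-\xi,x_i\rangle|\le1+|x_i|\sup_t|\xi_t|$. By Lemma B.1 below, it is bounded too. So $w$ is bounded and has finite quadratic variation.

**The output layer.** Take a unit of the last hidden layer, with output weight $a$ and preactivations $z_i=\langle w,g_i\rangle$. Then

$$
a^2\,\mathrm d\langle a\rangle=\tau a^2\sum_i(z_i)_+^2\,\mathrm dt\le|w|^2\,\tau a^2\sum_i\mathbf 1_{z_i>0}|g_i|^2\,\mathrm dt\le|w|^2\,\mathrm dQ,
$$

where $Q$ is the total quadratic variation of $w$. Thus $\int a^2\,\mathrm d\langle a\rangle<\infty$. Write $a_t=W_{\langle a\rangle_t}$ for a Brownian motion $W$ started at $a_0$. The last integral equals $\int_0^{\langle a\rangle_\zeta}W_s^2\,\mathrm ds$. Since $\int_0^\infty W_s^2\,\mathrm ds=\infty$ almost surely, we get $\langle a\rangle_\zeta<\infty$.

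**Conclusion.** The total quadratic variation $\tau\int_0^\zeta\|\phi_{\theta_t}\|_F^2\,\mathrm dt$ is finite. So $\theta_t$ converges and $\zeta=\infty$. The last-layer features are entries of $\phi_\theta$ and are continuous in $\theta$. Being convergent and square-integrable, they tend to zero. ∎

### Proof of Lemma 2.1

Suppose first that $|w_0|\le1$. Put

$$
G(w)=\langle u,w\rangle+\sqrt{1+|w|^2}\ge0,\qquad F=e^{-2G/\gamma^2}\le1 .
$$

Along any $v=v_{i,t}$, the hypotheses give $\partial_vG\ge\gamma|v|$, and $\partial_v^2G\le|v|^2$ always holds. Therefore

$$
\partial_v^2F=F\Big(\frac4{\gamma^4}(\partial_vG)^2-\frac2{\gamma^2}\partial_v^2G\Big)\ge\frac2{\gamma^2}F|v|^2 .
$$

By Itô's formula, $F(w_t)e^{-Q_t/\gamma^2}$ is a bounded submartingale. This gives $\mathbb E\,e^{-Q_\zeta/\gamma^2}\ge F(w_0)\ge e^{-5/\gamma^2}$, and so

$$
\mathbb P(Q_\zeta\le6)\ge p:=e^{-5/\gamma^2}-e^{-6/\gamma^2}.
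$$

Doob's inequality for the stopped martingale gives $\mathbb P(Q_\zeta\le6,\ \sup_t|w_t-w_0|^2\ge12/p)\le p/2$.

The hypotheses are preserved by rescaling and by restarting at a stopping time. Put $Y=|w|^2+Q$ and $A=8+(1+\sqrt{12/p})^2$. From any stopping time with $Y\le R^2$, the process $Y$ then stays below $AR^2$ forever with conditional probability at least $p/2$. Iterating at the hitting times of $A^kR^2$ yields

$$
\mathbb P\big(\sup_tY_t\ge A^kR^2\big)\le(1-p/2)^k\qquad\text{for all }R>|w_0| .
$$

This proves the claim with $A^{-\kappa}=1-p/2$. ∎

**Lemma B.1 (Trapping).** *Let $w_t=w_0+\sum_ic_i(t)x_i$ on $[0,T]$. Assume that each $c_i$ is continuous, and is constant on every interval on which $|\langle w_t,x_i\rangle|>\varepsilon$. Then $|w_T-w_0|\le C\varepsilon$, where $C$ depends only on the inputs.*

*Proof.* We use induction on the size of the set $Z$ of indices with nonconstant $c_i$. The empty case is trivial. Let $C'$ be a constant valid for smaller sets.

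For $i\in Z$, there is a first time $t_i\le T$ with $|\langle w_{t_i},x_i\rangle|\le\varepsilon$. On $[0,\max_{i\in Z}t_i]$, the coefficient of the maximizing index is constant. So $|w_t-w_0|\le C'\varepsilon$ on this interval, and

$$
|\langle w_0,x_i\rangle|\le(1+C'|x_i|)\,\varepsilon\qquad\text{for all }i\in Z .
$$

Reversing time gives the same bound for $w_T$. Finally, $w_T-w_0$ lies in the span of $(x_i)_{i\in Z}$, on which $\max_{i\in Z}|\langle\cdot,x_i\rangle|$ is a norm. ∎

## C Inflation of the Jacobian

### Proof of Proposition 2.3

**A criterion.** Let $\sigma$ be the activation and take $\tau=1$ by a change of time. For $w\ne0$, put

$$
p(w)=\sum_i\sigma'(\langle w,x_i\rangle)^2|x_i|^2,\qquad q(w)=|w|^{-2}\sum_i\sigma(\langle w,x_i\rangle)^2 .
$$

We claim that the Jacobian inflates if

$$
q(w)\ge q_0>0\quad\text{and}\quad p(w)\ge3q(w)\qquad\text{for all }w\neq0. \tag{4}
$$

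For a neuron $(w,a)$, let $s=a/|w|$. Itô's formula gives

$$
\mathrm d\log|w|=\mathrm dN+\tfrac12s^2(p-2q)\,\mathrm dt,\qquad \mathrm d\langle N\rangle=s^2q\,\mathrm dt,
$$

for a local martingale $N$. Hence $\log|w_t|\ge\log|w_0|+N_t+\frac12\langle N\rangle_t$. The right side is almost surely bounded below, so $w$ never vanishes.

Next consider the bounded process $\psi=a^2/(a^2+|w|^2)$. For each gate pattern, its Itô drift is a smooth function of $(w,a)$, homogeneous of degree zero, that equals $q$ at $a=0$. The drift is therefore at least $q-C|s|\ge q_0/2-C's^2$. The martingale part of $\psi$ has bounded variance rate, so it is $o(t)$.

It follows that $\liminf t^{-1}\int_0^ts^2>0$. Then $\langle N\rangle_t$ grows at least linearly, and so does $\log|w_t|$. The column of $a$ has norm $\sqrt q\,|w|$, which proves the claim.

**Leaky ReLU.** Here $\beta^2\le q\le1$ and $p\ge\beta^2n\ge3$, so (4) holds.

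**Gaussian inputs.** By Wendel (1962), $N$ independent Gaussian vectors in $\mathbb R^d$ lie in a half-space with probability $\mathbb P(\mathrm{Bin}(N-1,\frac12)\le d-1)$. The probability is the same for open and closed half-spaces. For $N=n$ and $\alpha<2$ it tends to one, and Theorem 2.2 applies.

Let $\alpha>2$ and $k=\lceil55\alpha\rceil$. If some $w\ne0$ is active on at most $k$ inputs, then some $n-k$ inputs lie in a closed half-space. This has probability at most $n^ke^{-cd}$ for some $c>0$, which tends to zero. With probability tending to one, we also have $\min_i|x_i|^2\ge d/2$ and $\|\sum_ix_ix_i^\top\|\le9n$.

On these events, $p\ge kd/2\ge27n\ge3q$ for large $d$. Moreover $q$ is continuous and positive on the sphere. So (4) holds. ∎

## D The Full Dynamics on General Inputs

We drop the index $j$ when discussing one neuron, and begin with two facts.

**Balance.** By (3), the terms in $\mathrm dM$ cancel in $I=a^2-|w|^2$, which leaves

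$$
\mathrm dI=\tau\sum_i\mathbf 1_{z_i>0}\big(z_i^2-a^2|x_i|^2\big)\,\mathrm dt. \tag{5}
$$

**A dead neuron stays dead.** Let the inputs lie in a half-space, and let the neuron be dead at a stopping time $T$. Until any bounded time and the exit from any ball, Girsanov's theorem gives an equivalent measure under which $M$ has no drift. If $z_i(t)>0$, then $\langle w_t-w_T,x_i\rangle>0$. So Lemma 2.1 applies to $w_t-w_T$, which starts at zero and therefore stays there. By (3), $a$ is constant too.

Theorem 3.1 rests on the following lemma, which we prove afterwards.

**Lemma D.1 (Killing a neuron).** *Under the assumptions of Theorem 3.1, let $x_i$ be non-isolated and $\varepsilon,R>0$. Suppose that at a stopping time $T$ we have $z_{ji}\ge\varepsilon|\theta_j|>0$ and $\|\theta\|\le R$. Then neuron $j$ is dead at time $T+1$ with conditional probability at least $p=e^{-C(1+1/\tau)}$. The constant $C$ depends only on the data, the loss, $\varepsilon$ and $R$. For a Lipschitz loss, the condition $\|\theta\|\le R$ is not needed.*

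### Proof of Theorem 3.1

**Part 1.** On the closed set $\{z_{ji}\ge\varepsilon,\ \|\theta\|\le R\}$, Lemma D.1 applies with $\varepsilon/R$ in place of $\varepsilon$. Let $T_1$ be the first visit to this set, and $T_{k+1}$ the first visit from time $T_k+1$ on. A dead neuron cannot return, so $\mathbb P(T_{k+1}<\infty)\le(1-p)^k$. All visits lie in $\bigcup_k[T_k,T_k+1]$. This union is almost surely bounded and has expected length at most $1/p$.

**Part 2, boundedness.** Suppose that $\liminf_t\|\theta_t\|<R$ for an integer $R$, and fix a small rational $\varepsilon>0$. By Part 1, there is a time $t_0$ with $\|\theta_{t_0}\|\le R$ after which $\|\theta_t\|\le2R$ implies $z_{ji}<\varepsilon$ for all $i,j$.

Until $\|\theta_t\|$ reaches $2R$, Lemma B.1 shows that each $w_j$ stays within $C\varepsilon$ of $w_j(t_0)$. By (5), $a_j^2-|w_j|^2$ is nonincreasing while $|a_j|\ge\varepsilon/\min_i|x_i|$. Go back to the last time at which $|a_j|$ was at most this value, or to $t_0$ if there is none. This gives

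$$
|\theta_j(t)|^2\le|\theta_j(t_0)|^2+C'(\varepsilon R+\varepsilon^2), \tag{6}
$$

where $C'$ depends only on the inputs. For $\varepsilon$ small enough, summing over $j$ shows that $\|\theta_t\|$ never reaches $2R$. So almost surely the trajectory either is bounded or tends to infinity.

For a Lipschitz loss, repeat Part 1 with the unrestricted form of Lemma D.1. Each neuron either dies or satisfies $\max_iz_{ji}<\varepsilon|\theta_j|$ after some time $t_0$. In the second case put $r=|\theta_j(t_0)|$. Until $|\theta_j|$ reaches $2r$, inequality (6) holds with $(2\varepsilon r,r)$ in place of $(\varepsilon,R)$. For small $\varepsilon$, this keeps $|\theta_j|$ below $2r$ forever. The trajectory is therefore bounded.

**Part 2, convergence.** On a bounded trajectory, Part 1 gives $(z_{ji})_+\to0$ for all $i,j$. By Lemma B.1, each $w_j(t)$ is Cauchy as $t\to\infty$. A dead neuron is constant and contributes nothing to $\phi_\theta$.

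A neuron that never dies always has an active input. With $c=\tau\min_i|x_i|^2$, identity (5) gives

$$
\dot I\le o(1)-ca^2=o(1)-c\,(I+|w_\infty|^2).
$$

Hence $\limsup I\le-|w_\infty|^2$, that is, $a\to0$. The Jacobian entries of this neuron are $(z_i)_+$ and $a\mathbf 1_{z_i>0}x_i$, and they tend to zero. ∎

### Proof of Lemma D.1

We first find a deterministic path of $M$ that kills the neuron. We then show that a noisy version of this path still does, and bound the cost of following it.

Given $M$, equation (3) is positively homogeneous in $(w,a)$, and it is invariant under $(a,M)\mapsto(-a,-M)$. So we may assume that the neuron starts in the compact set $\{|(w,a)|=1,\ a\ge0,\ z_i\ge\varepsilon\}$. Write $\hat x=x/|x|$, and let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis of $\mathbb R^n$.

**Choice of inputs.** The cone $\mathcal K$ generated by the inputs is pointed, so $x_i$ is a nonnegative combination of inputs that span extreme rays. One of them, $x_l$, has $\langle x_l,x_i\rangle>0$. There is also $k\ne l$ with $\langle x_k,x_l\rangle>0$. Indeed, take $k=i$ if $l\ne i$, and otherwise use that $x_i$ is not isolated.

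For every $\beta>0$ we have $\hat x_l-\beta x_k\notin\mathcal K$, since otherwise extremality would make $x_k$ parallel to $x_l$.

**The control.** Put $\mathrm dM=v\,\mathrm ds$, which conserves $I$. We use four phases.

- **(P1)** Take $v=\mathbf e_i/|x_i|$. Then $\hat z=\langle w,\hat x_i\rangle$ and $a$ satisfy $\hat z'=a$ and $a'=\hat z$, while the rest of $w$ is fixed. The neuron stays active on $x_i$. Its direction converges to that of $(\hat x_i,1)$, uniformly over the starting set. Stop at a fixed time at which $z_l$ is positive on the whole starting set.
- **(P2)** Take $v=\mathbf e_l/|x_l|$. In the same way, the direction converges uniformly to that of $(\hat x_l,1)$.
- **(P3)** Take $v=-\mathbf e_k$ for a short fixed time.
- **(P4)** Take $v=-(1,\dots,1)$ for a time $S_4$ chosen below.

If (P3) starts exactly at $(\hat x_l,1)$, the neuron stays active on $x_k$ and ends at $w=\hat x_l-\beta x_k$, $a=|w|$, for some $\beta>0$. As $w\notin\mathcal K$, there is a unit vector $e$ with $\langle e,w\rangle>0$ and $\langle e,x\rangle\le0$ for every input $x$. The endpoint thus lies in the open cone

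$$
\mathcal U=\{a>0,\ \ \langle e,w\rangle>0,\ \ I+\langle e,w\rangle^2>0\}.
$$

By continuity and homogeneity, the same holds from every starting point once (P2) is long enough.

By compactness, the preactivation being driven is bounded away from zero throughout (P1)–(P3). There are also $b,D>0$ such that every endpoint satisfies

$$
a>0,\qquad \langle e,w\rangle>b,\qquad I+\langle e,w\rangle^2>4b^2,\qquad |w|<D. \tag{7}
$$

Let $u$ be a unit vector with $\gamma_0=\min_r\langle u,x_r\rangle>0$, and set $S_4=(2D+3)/(b\gamma_0)$. Call $S$ the total duration of the four phases.

**Adding small noise.** Now let $\mathrm dM=v\,\mathrm ds+\nu\,\mathrm d\tilde B$ with $\nu\le1$. The coefficients of (3) grow linearly, so the moments of $\sup_{s\le S}|(w,a)|$ are uniformly bounded. Below, $o(1)$ stands for stochastic integrals and Itô corrections. Their suprema over $[0,S]$ tend to zero in probability as $\nu\to0$, uniformly over starting points and solutions.

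During (P1)–(P3), the drift is linear as long as the driven preactivation is positive. By Gronwall's lemma, the path stays within $o(1)$ of the deterministic one. So (7) holds at the start of (P4) with probability tending to one.

During (P4), with sums running over the active inputs, the increments are

$$
\begin{aligned}
\Delta\langle e,w\rangle&=-\int a\sum_r\langle e,x_r\rangle\,\mathrm ds+o(1), &\qquad \Delta I&=o(1),\\
\Delta\langle u,w\rangle&=-\int a\sum_r\langle u,x_r\rangle\,\mathrm ds+o(1), & \Delta|w|^2&=-2\int a\sum_rz_r\,\mathrm ds+o(1).
\end{aligned}
$$

As long as $a\ge b$, the first line gives $a^2\ge I+\langle e,w\rangle^2\ge4b^2-o(1)$. So $a$ never falls to $b$, and then $|w|\le D+1$ throughout. If the neuron stayed alive during all of (P4), we would end with

$$
\langle u,w\rangle\le D-b\gamma_0S_4+1<-(D+1),
$$

which is impossible. Hence there is $\nu_0\in(0,1]$ such that, for $\nu\le\nu_0$, the neuron survives all four phases with probability at most $1/4$.

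**Change of measure.** Let $\Delta=\min(1/S,\nu_0^2/\tau)$ and $s=(t-T)/\Delta$. Stop at $s=S$, or earlier if $\|\theta\|$ reaches a level $R'$. Until then the drift of $M$ is bounded. Girsanov's theorem gives a measure $\tilde{\mathbb P}$ under which $\mathrm dM=v\,\mathrm ds+\sqrt{\tau\Delta}\,\mathrm d\tilde B$ up to this time.

Under $\tilde{\mathbb P}$ the whole network has linearly growing coefficients, with constants independent of the width. For $R'$ a large multiple of $R$, it stops early with probability at most $1/4$. So the neuron dies by time $T+1$ with $\tilde{\mathbb P}$-probability at least $1/2$.

Conditionally on the past at time $T$, the relative entropy satisfies

$$
H(\tilde{\mathbb P}\,|\,\mathbb P)\le\frac{CS\Delta}{\tau}\Big(\frac1{\Delta^2}+1\Big)\le C'\Big(1+\frac1\tau\Big).
$$

The inequality $\tilde{\mathbb P}(E)\log(1/\mathbb P(E))\le H+\log2$, valid for every event $E$, concludes the proof. For a Lipschitz loss the drift of $M$ is always bounded, so no stopping at $R'$ is needed. ∎

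### Proof of Proposition 3.2

By symmetry assume $y_i>0$. Set all neurons to zero except one, with $a>0$ and $w=a\hat x_i$. Since $x_i$ is isolated, this neuron is active on $x_i$ only. Equation (3) preserves this form and reduces to $\mathrm da=a|x_i|\,\mathrm dM^i$.

Put $\mu=y_i-n\tau|x_i|/2>0$. The prediction $h=a^2|x_i|$ satisfies

$$
\mathrm d\log h=\frac{2|x_i|}n(\mu-h)\,\mathrm dt+2|x_i|\sqrt\tau\,\mathrm dB^i .
$$

This Langevin equation for $\xi=\log h$ has invariant density proportional to $\exp\big((\mu\xi-e^\xi)/(n\tau|x_i|)\big)$. Under it, $h$ has a Gamma law with mean $\mu$. ∎

## E The Full Dynamics on Orthonormal Inputs

### Proof of Theorem 3.3

**Activations never return.** Here $\mathrm dz_{ji}=a_j\mathbf 1_{z_{ji}>0}\,\mathrm dM^i$. If $z_{ji}(T)\le0$, the argument for dead neurons in Section D applies to the scalar $z_{ji}-z_{ji}(T)$ and shows that it stays zero. So the set of active pairs only decreases. It suffices to show that no pattern with a neuron active on two inputs lasts forever.

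Fix such a pattern. Let $\vartheta$ collect the active $z_{ji}$ and the output weights of the living neurons. While the pattern lasts, each prediction is a quadratic form $h_i=\frac12\vartheta^\top A_i\vartheta$ with $A_i$ symmetric, and

$$
\mathrm d\vartheta=\sum_iA_i\vartheta\,\mathrm dM^i,\qquad |\vartheta|^2\le\sum_i|A_i\vartheta|^2\le n|\vartheta|^2. \tag{8}
$$

**Removing an activation.** Take a neuron active on at least two inputs, normalized so that $a\ge0$ and $a^2+\sum_i(z_i)_+^2=1$. Let $z_1$ be its largest preactivation and $z_2$ another positive one. Then $a+z_1\ge n^{-1/2}$.

In the linear system (8), apply the control $\mathbf e_1$ for a time $S_1$ with $\sinh S_1=2\sqrt n$. This makes $a\ge2$ and leaves $z_2\le1$ unchanged. Then apply $-\mathbf e_2$ for time $1$, which gives

$$
z_2\le\cosh1-2\sinh1<-0.8 .
$$

So the pattern must change along any path that follows this one closely.

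Now use Gronwall's lemma and the change of measure from Lemma D.1, with $|\vartheta|$ in place of $\|\theta\|$, stopping also at the first change of pattern. For every $R$ we obtain $p>0$ such that, from any stopping time with $|\vartheta|\le R$, the pattern changes within one unit of time with conditional probability at least $p$.

For a Lipschitz loss no bound on $|\vartheta|$ is needed. For the square loss, Lemma E.1 below shows that $\vartheta$ returns to a fixed ball at arbitrarily late times if the pattern lasts forever. In both cases the pattern almost surely changes.

**The last activation survives.** Let $J=a^2-\sum_i(z_i)_+^2$. While the neuron is active on $k\ge1$ inputs,

$$
\dot J=\tau\Big(\sum_i(z_i)_+^2-ka^2\Big)\le-\tau J .
$$

If $J_0<0$, then $J_t\le J_0e^{-\tau t}<0$ up to and including any time of death. But $J=a^2\ge0$ at death, so the neuron never dies. ∎

**Lemma E.1 (Recurrence).** *For the system (8) with the square loss, there is $R_0$ such that from any starting point the ball $|\vartheta|\le R_0$ is almost surely reached.*

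*Proof.* After rescaling time and $\tau$, the generator is

$$
\mathcal Gf=\sum_i(y_i-h_i)\,\langle\nabla f,V_i\rangle+\frac\tau2\sum_i\nabla^2f[V_i,V_i],\qquad V_i=A_i\vartheta .
$$

Let $K$ be the Gram matrix of the $V_i$, and put $k=\operatorname{tr}K$ and $\rho=|\vartheta|$. Then $\rho^2\le k\le n\rho^2$ and $|h|\le C\rho^2$, and

$$
\mathcal G\rho^2=4\langle h,y-h\rangle+\tau k .
$$

This can be positive when large neurons cancel each other in $h$. We add a bounded correction that accounts for the noise undoing such cancellations. Define

$$
\Gamma=\Big(K+\frac k{10n}\mathrm{Id}\Big)^{-1},\qquad U=h^\top\Gamma h,\qquad\text{so that}\qquad \frac{|h|^2}{2k}\le U\le\frac{10n|h|^2}k .
$$

The matrix $\Gamma$ is smooth away from the origin and homogeneous of degree $-2$. Therefore

$$
\langle\nabla U,V_i\rangle=2(K\Gamma h)_i+O(|h|^2/\rho^2),\qquad \nabla^2U[V_i,V_i]=2(K\Gamma K)_{ii}+O(|h|).
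$$

Since $0\preceq K\Gamma\preceq\mathrm{Id}$ and $\operatorname{tr}(K\Gamma K)\ge0.9k$, we obtain

$$
\mathcal GU\ge0.9\,\tau k-2|h|^2-C|h|-C|h|^3/\rho^2,\qquad \sum_i\langle\nabla U,V_i\rangle^2\le C|h|^2 .
$$

For $\Lambda>0$, put $E=e^{-U/\Lambda}\le1$ and $\Phi=\rho^2+\frac32\Lambda E$. The lower bound on $U$ gives $E|h|/\rho\le C\sqrt\Lambda$. With $C$ independent of $\Lambda$, it follows that

$$
\mathcal G\Phi\le-\Big(1-\frac C\Lambda-\frac{C\sqrt\Lambda}\rho\Big)|h|^2+C|h|+\tau k\,(1-1.35E).
$$

Fix $\Lambda$ large, in particular so that $e^{-40n\tau/\Lambda}\ge0.9$. For all large $\rho$,

$$
\mathcal G\Phi\le C-\tfrac12|h|^2+\tau k\,(1-1.35E).
$$

If $|h|^2\ge4\tau k$, the right side is at most $C-\tau k$. Otherwise $U\le40n\tau$, so $E\ge0.9$ and the right side is at most $C-0.2\,\tau k$.

Thus $\mathcal G\Phi\le-1$ outside a ball. Since $\Phi\ge0$, Dynkin's formula shows that the hitting time of this ball has finite expectation. ∎
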